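# The Sharp Sample Complexity of Multiple-policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the values of $K$ given policies in an unknown episodic MDP with $S$ states, $A$ actions and horizon $H$, all to accuracy $\epsilon$ with probability $1-\delta$. We determine the number of trajectories required on every instance, including the leading constant. For every $\eta\in(0,1]$, the local minimax sample complexity is

$$(1\pm\eta)\frac{\Gamma_\delta}{\epsilon^2}\ \pm\ \tilde O\!\left(\frac{S^2AH^3}{\eta^2\epsilon}\right),$$

where $\Gamma_\delta$ is the value of a Gaussian design problem determined by the instance. The remainder depends neither on $K$ nor on any smallest transition or visitation probability. Our algorithm has no prior knowledge of the MDP, and our lower bound applies to all adaptive algorithms. In particular, the factor $H^4$ in the bound of Chen, Pacchiano and Paschalidis (2025) improves to $H^3$, which is optimal. Their conjectured factor $H^2$ is correct when their coverage term is evaluated at one policy mixture shared by all steps.

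## 1 Introduction

Estimating the expected total reward of a policy is a basic task in reinforcement learning. It can be done online, by running the policy, or offline, from data produced by other policies. With many candidate policies the two approaches meet: one trajectory is informative about several candidates, and the learner chooses how the shared data are collected.

Dann et al. (2023) gave the first instance-dependent guarantee for this *multiple-policy evaluation* problem. Chen et al. (2025) proposed CAESAR, which estimates visitation distributions coarsely and then samples from an optimized mixture $\mu^*$ of the target policies. Up to lower-order terms, their bound is

$$\tilde O\left(\frac{H^4}{\epsilon^2}\sum_{h=1}^H\max_{k\in[K]}\sum_{s,a}\frac{d_h^{\pi^k}(s,a)^2}{\mu_h^*(s,a)}\right).\tag{1}$$

They asked whether $H^4$ can be reduced to $H^2$, whether the bound can reflect rewards and variances, and what the lower bound is.

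We answer all three questions by identifying the leading term exactly. Our algorithm, GEODE (*Gaussian-Error Optimal DEsign*), keeps the two-phase plan of CAESAR:

1. Learn a coarse model. In that model, find the cheapest sampling plan whose predicted Gaussian error meets the accuracy requirement.
2. Carry out the plan, repair its shortfalls, and evaluate every policy in the resulting empirical model.

Our contributions are as follows.

- GEODE uses $(1+\eta)\Gamma_\delta/\epsilon^2+\tilde O(S^2AH^3/(\eta^2\epsilon))$ trajectories (Theorem 4.8). The quantity $\Gamma_\delta$ accounts for the variances of the $K$ estimates and for their correlations.
- We prove a non-asymptotic lower bound with the same leading constant and the same order of remainder, around every MDP and for every $\delta\le1/4$ (Theorem 4.9).
- We determine the optimal power of $H$ in (1), both for step-wise mixtures and for a shared mixture (Corollary 4.10 and Proposition 5.1).

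## 2 Related Work

The closest works are Chen et al. (2025) and Dann et al. (2023), whose bounds depend on visitation structure but not on rewards. Russo and Pacchiano (2025) prove a reward-dependent lower bound for discounted communicating MDPs as $\delta\to0$, and their algorithm follows a convex relaxation of it. Dragazis et al. (2026) treat linear contextual bandits. Mukherjee et al. (2022) and Liu et al. (2025) design behavior policies that reduce the variance of particular estimators. To our knowledge, no earlier result gives matching finite-sample bounds around every episodic instance.

For one target policy and fixed behavior, the variance in (3) below is the known efficiency bound (Jiang and Li, 2016; Yin and Wang, 2020). Glynn et al. (2020) and Armstrong (2022) study asymptotic efficiency over adaptive designs in other models. Katz-Samuels et al. (2020) replace union bounds by Gaussian suprema in the design of bandit experiments, an idea we follow. In our problem the feasible designs and the functionals to be estimated both depend on the unknown dynamics.

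Several of our tools are adapted from earlier work. Exploration with inverse-count bonuses follows Ménard et al. (2021). Wagenmaker and Jamieson (2022) and Al-Marjani et al. (2023) develop ways to realize designs in unknown MDPs. The log-barrier design in Lemma A.2 is a Kiefer–Wolfowitz argument, used for MDPs by Li et al. (2024). Replaying exploration policies to obtain fresh samples also appears in Chen and Zhang (2026). Lemma 4.2 is a truncated form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024). Poissonization followed by Gaussian coupling is familiar from asymptotic equivalence (Nussbaum, 1996), and combining a local prior with Anderson's inequality is the Hájek–Le Cam method.

## 3 Preliminaries

**Notations.** The letters $C,c$ denote positive universal constants that may change between lines, and $f\lesssim g$ means $f\le Cg$. When $\lesssim$ occurs in a hypothesis, the constants in the conclusion depend only on the hidden constant. Inequalities between vectors are coordinatewise. The squared Hellinger distance is $\mathsf h^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. Total variation distance is at most $\mathsf h$.

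**Reinforcement learning framework.** A *model* $P$ consists of an initial distribution, step-dependent transitions, and deterministic rewards in $[0,1]$. A *node* is either a triple $x=(h,s,a)$ or the root $x_0$ at step $0$. There are $D=SAH+1$ nodes, and a trajectory visits $H+1$ of them, $x_0,\dots,x_H$. We write $P_x$ for the next-state distribution at $x$. At the root this is the initial distribution and the reward is $0$. Nodes at step $H$ lead to a fixed state $s_\circ$.

For a Markov policy $\pi=(\pi_1,\dots,\pi_H)$, let $J_P^\pi$ be its expected total reward and $d_P^\pi(x)$ its probability of visiting $x$. For $x$ at step $h$, let $V_P^\pi(x,s')\in[0,H]$ be the value of state $s'$ at step $h+1$. Put

$$B_P^\pi(x,s')=V_P^\pi(x,s')-\langle P_x,V_P^\pi(x,\cdot)\rangle,\qquad \sigma_P^\pi(x)^2=\langle P_x,B_P^\pi(x,\cdot)^2\rangle\le H^2/4 .$$

A *flow* of $P$ is a vector $w=n\,d_P^\pi$ with real $n\ge0$. Its *size* is $|w|=n$, and its policy is given by $\pi_h(a|s)\propto w(h,s,a)$. Every randomized history-dependent policy has the visitation probabilities of some Markov policy. Hence flows form a convex cone, on which size is additive.

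Let $\mathbb P^\pi$ and $\mathbb Q^\pi$ be the laws of a trajectory, rewards included, in models $P$ and $Q$. Define $\Delta(P,Q)=\max_\pi\mathsf h^2(\mathbb P^\pi,\mathbb Q^\pi)$. Let $e_x(P,Q)=\mathsf h^2(P_x,Q_x)$ if the two rewards at $x$ agree, and $e_x(P,Q)=2$ otherwise.

**Multiple-policy evaluation problem setup.** The learner knows $\pi^1,\dots,\pi^K$ but not $P$. It collects trajectories adaptively and must output estimates with $\max_k|\hat J^k-J_P^{\pi^k}|\le\epsilon$, with probability at least $1-\delta$. We take $\epsilon\in(0,H]$, $\delta\in(0,1/4]$ and a slack $\eta\in(0,1]$, and set

$$\ell=\log\frac{3SAH^2}{\eta\epsilon},\qquad L=\ell+\log\frac1\delta,\qquad R=\frac{S^2AH^3L\ell}{\eta^2\epsilon}.$$

## 4 Main Results and Algorithm

We develop the parts of GEODE in order and then state the main theorems. Proofs are in Appendix A. The parameters are

$$b=SL,\qquad \xi=\frac{\eta^2\epsilon}{H^2},\qquad \theta=\frac\epsilon H,\qquad n_0=\left\lceil\frac{Db\ell}{\xi}\right\rceil\lesssim R.$$

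In the lemmas and in Proposition 4.3, $\eta$ is below a sufficiently small universal constant. An event is *likely* if it fails with probability at most $C\eta\delta$. In an empirical model, unobserved rewards are $0$ and nodes without samples lead to $s_\circ$.

### 4.1 Coarse estimation of the model

Given a vector $m\ge b$ indexed by nodes, suppose each visited node $x$ independently raises a flag with probability $b/m(x)$. The probability that some flag is raised is

$$W_P^\pi(m)=\mathbb E_P^\pi\Big[1-\prod_{j=0}^H\Big(1-\frac b{m(x_j)}\Big)\Big].$$

Dynamic programming maximizes this over $\pi$.

**Definition 4.1.** A vector $m\ge b$ *covers* $P$ if $W_P^\pi(m)\lesssim\xi$ for all $\pi$. A model $Q$ is *$m$-close* to $P$ if $e_x(P,Q)\lesssim b/m(x)$ for all $x$.

The flag probability transfers between close models without losing a factor of $H$.

**Lemma 4.2.** If $m\ge b$ and $Q$ is $m$-close to $P$, then for every $\pi$,

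$$\mathsf h^2(\mathbb P^\pi,\mathbb Q^\pi)\lesssim W_P^\pi(m),\qquad W_Q^\pi(m)\lesssim W_P^\pi(m)\lesssim W_Q^\pi(m).$$

In particular, if $m$ covers $P$, then $m$ covers $Q$ and $\Delta(P,Q)\lesssim\xi$.

It is therefore enough to explore greedily in the empirical model.

> **Algorithm 1 (Coarse exploration).** For $i=1,\dots,n_0$, let $\hat P_i$ and $N_i$ be the empirical model and visit counts of the first $i-1$ trajectories. Run a policy $\rho_i$ maximizing $W^\pi_{\hat P_i}(N_i+b)$. Return the policies $\rho_i$, the final empirical model $\hat P$, and $m=N+b$, where $N$ is the final count vector.

**Proposition 4.3.** It is likely that $m$ covers $P$ and that $\hat P$ is $m$-close to $P$.

### 4.2 Approximately optimal sampling distribution

Suppose node $x$ receives $u(x)$ samples. We model the resulting errors in the policy values by

$$G_P^\pi(u)=\sum_{x,s'}\frac{d_P^\pi(x)\sqrt{P_x(s')}\,B_P^\pi(x,s')}{\sqrt{u(x)}}\,g(x,s'),\tag{2}$$

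where the $g(x,s')$ are independent standard normals shared by all policies. Thus

$$\operatorname{Var}G_P^\pi(u)=\sum_x\frac{d_P^\pi(x)^2\,\sigma_P^\pi(x)^2}{u(x)}.\tag{3}$$

Let $F_P(u,t)=\Pr\big(\max_k|G_P^{\pi^k}(u)|>t\big)$. We use $0/0=0$, and set $F_P(u,t)=1$ if some target policy has infinite variance.

**Definition 4.4.** The *complexity* of the instance is

$$\Gamma_\delta(P)=\inf\{|w|:\ w\text{ is a flow of }P,\ F_P(w,1)\le\delta\}.$$

Equivalently, $\Gamma_\delta(P)$ is the squared $(1-\delta)$-quantile of $\max_k|G_P^{\pi^k}(d_P^\rho)|$, minimized over behavior policies $\rho$. Write $T(P)=\Gamma_\delta(P)/\epsilon^2$. By scaling, this is the infimum of $|w|$ over flows with $F_P(w,\epsilon)\le\delta$.

A coarse model determines $T(P)$ almost exactly.

**Lemma 4.5.** If $\Delta(P,Q)\lesssim\xi$, then $T(Q)\le(1+C\eta)T(P)+CR$.

### 4.3 Estimation of policy values

The next lemma justifies (2) for all policies at once. We use its Poisson case for the algorithm and its Gamma case for the lower bound.

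**Lemma 4.6.** Let $u\ge b$ satisfy $\log\max_xu(x)\lesssim L$. Let the $Y(x,s')$ be independent, either all Poisson with means $u(x)P_x(s')$, or all Gamma with these shapes and scale $1$. Let $Q$ have the rewards of $P$ and transitions $Q_x\propto Y(x,\cdot)$, where $x$ leads to $s_\circ$ if $Y(x,\cdot)=0$. Then:

1. It is likely that $Q$ is $u$-close to $P$.
2. If $u$ covers $P$, there is a coupling of $Y$ and $g$ under which it is likely that
$$\sup_\pi\big|J_Q^\pi-J_P^\pi-G_P^\pi(u)\big|\lesssim\eta\epsilon .$$

A plan computed in $\hat P$ may deliver too few samples at some nodes of $P$. We repair the shortfall only where this is cheap. Call $x$ *heavy* in a model if some policy visits it with probability at least $\theta$, and *light* otherwise.

> **Algorithm 2 (GEODE).** Input: the target policies and $\epsilon,\delta,\eta$.
>
> 1. Run Algorithm 1.
> 2. Choose a flow $\hat w$ of $\hat P$ with $F_{\hat P}(\hat w,\epsilon)\le\delta$ and $|\hat w|\le T(\hat P)+1$. Let $\hat\rho$ be its policy.
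> 3. Put $u(x)=m(x)+\hat w(x)\mathbf 1\{x\text{ is heavy in }\hat P\}$. Draw independent quotas $q(x)\sim\mathrm{Poisson}(u(x))$.
> 4. Run each $\rho_i$ twice, and run $\hat\rho$ for $n_1=\lceil(1+4\eta)|\hat w|\rceil$ trajectories.
> 5. For each $x$ heavy in $\hat P$, run a policy maximizing $d_{\hat P}^\pi(x)$ until $x$ has at least $q(x)$ visits from Steps 4–5. Abandon this step after $n_0+n_1$ trajectories in total.
> 6. Build a model $\tilde Q$ from all observed rewards and, at each $x$, the first $q(x)$ transitions seen in Steps 4–5 (all of them if there are fewer). Output $\hat J^k=J_{\tilde Q}^{\pi^k}$.

**Lemma 4.7.** It is likely that Steps 4–5 use at most $(1+C\eta)|\hat w|+CR$ trajectories, and that every node with an unmet quota has $m(x)\lesssim b/\eta$.

### 4.4 Main results

**Theorem 4.8 (Upper bound).** There are universal constants $c_1,C_1,C$ with the following property. Given $\epsilon\in(0,H]$, $\delta\in(0,1/4]$ and $\eta\in(0,1]$, run GEODE with slack $\eta'=c_1\eta$, accuracy $\epsilon/(1+C_1\eta')$ and confidence parameter $\delta/(1+C_1\eta')$. For every model $P$, with probability at least $1-\delta$, all $K$ estimates are $\epsilon$-accurate and the number of trajectories is at most

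$$(1+\eta)\frac{\Gamma_\delta(P)}{\epsilon^2}+CR.\tag{4}$$

A lower bound must require correctness on more than one model, since otherwise the answer could be built into the algorithm. Let $\mathcal N(P)$ consist of the models $Q$ that have the rewards of $P$, have each $Q_x$ supported within the support of $P_x$, and satisfy

$$\Delta(P,Q)\le c_0\,\eta^2\epsilon/H^2 .$$

Here $c_0\le1/36$ is a universal constant fixed in Appendix A.8. Let $n^*(P)$ be the least $n$ for which some algorithm, on every $Q\in\mathcal N(P)$, stops within $n$ trajectories and is $\epsilon$-accurate with probability at least $1-\delta$. This algorithm may be adaptive and randomized, and it may know $P$.

**Theorem 4.9 (Matching lower bound).** For every model $P$, all target policies, and all $\epsilon,\delta,\eta$ as above,

$$(1-\eta)\frac{\Gamma_\delta(P)}{\epsilon^2}-CR\ \le\ n^*(P)\ \le\ (1+\eta)\frac{\Gamma_\delta(P)}{\epsilon^2}+CR .$$

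GEODE attains the upper bound without knowing $P$.

To relate $\Gamma_\delta$ to more familiar quantities, let $\mathcal V(P)=\inf_{|w|=1}\max_k\operatorname{Var}G_P^{\pi^k}(w)$, the infimum being over flows of $P$. For a probability vector $\alpha$ on $[K]$, define

$$\chi_h(\alpha)=\max_k\sum_{s,a}\frac{d_P^{\pi^k}(h,s,a)^2}{\sum_j\alpha_jd_P^{\pi^j}(h,s,a)},\qquad \mathcal C_{\rm step}=\sum_{h=1}^H\min_\alpha\chi_h(\alpha),\qquad \mathcal C_{\rm joint}=\min_\alpha\sum_{h=1}^H\chi_h(\alpha).$$

The bound (1) is $\tilde O(H^4\mathcal C_{\rm step}/\epsilon^2)$.

**Corollary 4.10.** Let $z_\delta=\Phi^{-1}(1-\delta/2)$, where $\Phi$ is the standard normal distribution function. Then

$$z_\delta^2\,\mathcal V\le\Gamma_\delta\le2\log(2K/\delta)\,\mathcal V,\qquad \mathcal V\le\frac{H^2}4\min\{\mathcal C_{\rm joint},K,D\},\qquad \mathcal C_{\rm joint}\le H\,\mathcal C_{\rm step}.$$

In particular, with $\eta=1$, the bound (4) is at most

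$$\frac{H^2\,\mathcal C_{\rm joint}\log(2K/\delta)}{\epsilon^2}+CR\ \le\ \frac{H^3\,\mathcal C_{\rm step}\log(2K/\delta)}{\epsilon^2}+CR .$$

## 5 Discussions

### 5.1 Comparison with existing results

Corollary 4.10 improves the leading term of (1) by at least a factor of $H$ on every instance. The gain can be larger. For one policy, (1) is of order $H^5/\epsilon^2$, while our leading term is $O(H^2\log(1/\delta)/\epsilon^2)$. If the dynamics and initial state are deterministic, our leading term vanishes.

The corollary also proves the conjectured $H^2$ rate for a shared mixture. When the mixture is optimized separately at each step, as in the definition of $\mu_h^*$, the conjecture is false.

**Proposition 5.1.** For every even $H$ there is an instance with $S=3$ and $A,K\le H^2$ such that $\Gamma_\delta(P)\ge H^4/64$, while $\mathcal C_{\rm step}\le15H$ throughout $\mathcal N(P)$. Consequently, no algorithm guarantees

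$$\tilde O\big(H^p\,\mathcal C_{\rm step}/\epsilon^2+\mathrm{poly}(S,A,H,K)/\epsilon\big)$$

trajectories with $p<3$, or the same bound with $\mathcal C_{\rm joint}$ and $p<2$.

These comparisons concern leading terms. The coarse phase of CAESAR has a cost linear in $K$. Our remainder $R$ is independent of $K$, but it can be the larger of the two when $K$ is small. GEODE also runs policies outside the target set.

### 5.2 A convex design step

Step 2 needs no interaction with the environment, but we do not bound its running time. It can be replaced by an explicit convex program at the price of a union bound.

**Proposition 5.2.** Suppose $K\le A^{SH}$. In Step 2, take a flow of $\hat P$ of minimum size, up to an additive $1$, subject to $\max_k\operatorname{Var}G_{\hat P}^{\pi^k}(w)\le\epsilon^2/(2\log(2K/\delta))$. Then Theorem 4.8 holds with $2\log(2K/\delta)\mathcal V(P)$ in place of $\Gamma_\delta(P)$.

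This version still attains both sample bounds of Corollary 4.10.

## 6 Conclusion and Future Work

The leading cost of multiple-policy evaluation is $\Gamma_\delta/\epsilon^2$, and a model learned at cost $\tilde O(S^2AH^3/(\eta^2\epsilon))$ suffices to approach it within a factor $1+\eta$. We do not claim that this remainder is optimal. Its correct order, efficient optimization of the exact Gaussian quantile, and extensions to random rewards and function approximation remain open.

## References

- Al-Marjani, A., Tirinzoni, A., Kaufmann, E. (2023). Active coverage for PAC reinforcement learning. *COLT*.
- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS* 6.
- Armstrong, T. (2022). Asymptotic efficiency bounds for a class of experimental designs. Preprint.
- Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.
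- Chen, Y., Pacchiano, A., Paschalidis, I. (2025). Multiple-policy evaluation via density estimation. *ICML*; arXiv:2404.00195.
- Chen, Z., Zhang, Z. (2026). Optimal multi-reward reinforcement learning. arXiv:2609.36486.
- Dann, C., Ghavamzadeh, M., Marinov, T. (2023). Multiple-policy high-confidence policy evaluation. *AISTATS*.
- Dragazis, S., Chen, Y., Pacchiano, A. (2026). Explore once, evaluate many. arXiv:2610.22252.
- Foster, D., Han, Y., Qian, J., Rakhlin, A. (2024). Online estimation via offline estimation. *NeurIPS*.
- Glynn, P., Johari, R., Rasouli, M. (2020). Adaptive experimental design with temporal interference. arXiv:2006.05591.
- Jayram, T. S. (2009). Hellinger strikes back. *APPROX-RANDOM*.
- Jiang, N., Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.
- Katz-Samuels, J., Jain, L., Karnin, Z., Jamieson, K. (2020). An empirical process approach to the union bound. arXiv:2006.11685.
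- Komlós, J., Major, P., Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. verw. Gebiete* 34.
- Li, G., Yan, Y., Chen, Y., Fan, J. (2024). Minimax-optimal reward-agnostic exploration in reinforcement learning. *COLT*.
- Liu, S., Chen, C., Zhang, S. (2025). Efficient multi-policy evaluation for reinforcement learning. *AAAI*; arXiv:2408.08706.
- Ménard, P., et al. (2021). Fast active learning for pure exploration in reinforcement learning. *ICML*.
- Mukherjee, S., Hanna, J., Nowak, R. (2022). ReVar: Strengthening policy evaluation via reduced variance sampling. arXiv:2203.04510.
- Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24.
- Russo, A., Pacchiano, A. (2025). Adaptive exploration for multi-reward multi-policy evaluation. *ICML*; arXiv:2502.02516.
- Wagenmaker, A., Jamieson, K. (2022). Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. *NeurIPS*.
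- Yin, M., Wang, Y.-X. (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. arXiv:2001.10742.

## A Proofs of theorems and lemmas in Section 4

We write $\kappa=\xi/b$ and omit the superscript $\pi$ when the policy is fixed.

### A.1 Standard tools

**(F1) Multiplicative concentration.** Let $X$ be a sum of a fixed number of adapted $[0,1]$-valued variables, and let $M$ be the sum of their conditional means. For $\lambda\in(0,1]$, with probability at least $1-2e^{-t}$,

$$|X-M|\le\lambda M+t/\lambda .$$

This follows from $e^y\le1+y+y^2$ on $[-1,1]$ and Markov's inequality. It also holds for $X\sim\mathrm{Poisson}(M)$. We use $t=CL$, which permits union bounds over $DSn_0$ events. For deterministic $M$, optimizing $\lambda$ gives $|X-M|\lesssim\sqrt{ML}+L$. Considering $M\ge L$ and $M<L$ separately shows that, for $X,M\ge0$,

$$|X-M|\lesssim\sqrt{ML}+L\quad\Longrightarrow\quad(\sqrt X-\sqrt M)^2\lesssim L.\tag{5}$$

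**(F2) Anderson (1955).** For a centered Gaussian vector $G$ and any fixed $v$, we have $\Pr(\|G-v\|_\infty\le t)\le\Pr(\|G\|_\infty\le t)$. Adding an independent vector to $G$ therefore cannot decrease the tail probability of its norm. In particular, $F_P(u,t)$ is nonincreasing in $u$.

**(F3) Gaussian isoperimetry (Borell, 1975).** Let $g$ be a standard normal vector and $f$ a $\varsigma$-Lipschitz function. If $\Pr(f(g)\le t)\ge\Phi(y)$, then $\Pr(f(g)\le t+\varsigma y')\ge\Phi(y+y')$ for all $y'\ge0$.

**(F4) Komlós, Major and Tusnády (1976).** Let $X_i$ be i.i.d. with mean $0$, variance $1$ and a moment generating function finite near $0$. They can be coupled with i.i.d. standard normals $g_i$ so that

$$\Pr\Big(\Big|\sum_{i\le j}(X_i-g_i)\Big|>C\log j+t\Big)\le Ce^{-ct}\qquad(j\ge1,\ t>0).$$

The constants depend only on the law of $X_1$. We use only the centered $\mathrm{Poisson}(1)$ and $\mathrm{Exp}(1)$ laws.

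**(F5) Suprema over policies.** Suppose $X^\pi$ is linear in $g$, is affine in each $\pi_h$ separately, and has variance at most $v$ for all $\pi$. Then $|X^\pi|$ is maximized at one of the $A^{SH}$ deterministic policies. A union bound gives $\sup_\pi|X^\pi|\le2\sqrt{vSHL}$ with probability at least $1-\eta\delta$. Every term of (2) is affine in each $\pi_h$. Indeed, for $x$ at step $j$, the factors $d^\pi(x)$ and $B^\pi(x,\cdot)$ have this property and involve only $\pi_1,\dots,\pi_j$ and $\pi_{j+1},\dots,\pi_H$, respectively.

### A.2 Proof of Lemma 4.2

Work under $\mathbb P^\pi$ and put $E=\sum_{j=0}^He_{x_j}$. We first show that

$$\mathsf h^2(\mathbb P^\pi,\mathbb Q^\pi)\le14\,\mathbb E\min\{1,E\}.\tag{6}$$

Let $Z_j$ be the square root of the likelihood ratio, $Q$ over $P$, of the rewards and next states observed at $x_0,\dots,x_{j-1}$. Thus $Z_0=1$. Given the history through the choice of $x_j$, the variable $Z_{j+1}$ has mean $Z_j(1-e_{x_j}/2)$ and second moment at most $Z_j^2$.

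Let $\tau$ be the first $j\le H$ with $Z_j\ge3$ or $\sum_{i\le j}e_{x_i}>1$, and let $\tau=H+1$ if there is none. Optional stopping gives

$$\gamma:=1-\mathbb EZ_\tau=\tfrac12\,\mathbb E\sum_{j<\tau}Z_je_{x_j}\le\tfrac32\,\mathbb E\min\{1,E\},\qquad \mathbb E(Z_\tau-1)^2\le2\gamma .$$

Since $z\le\frac34(z-1)^2$ for $z\ge3$,

$$\mathbb E[Z_\tau-Z_{H+1}]\le\mathbb E[Z_\tau\mathbf 1\{\tau\le H\}]\le\tfrac32\gamma+3\Pr(E>1).$$

Hence $\mathsf h^2=2(1-\mathbb EZ_{H+1})\le5\gamma+6\Pr(E>1)$, which proves (6).

With $\Sigma=\sum_jb/m(x_j)$, we have

$$\tfrac12\min\{1,\Sigma\}\le1-\prod_j\big(1-b/m(x_j)\big)\le\min\{1,\Sigma\}.\tag{7}$$

Closeness gives $E\lesssim\Sigma$, so (6) and (7) prove the first claim. Next, $\mathbb Q^\pi\le2\mathbb P^\pi+2(\sqrt{\mathbb P^\pi}-\sqrt{\mathbb Q^\pi})^2$ pointwise. Therefore $W_Q\le2W_P+2\mathsf h^2\lesssim W_P$. The reverse bound holds because closeness is symmetric. ∎

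### A.3 Proof of Proposition 4.3

Draw the successive transitions from each node in advance, as i.i.d. sequences. By (F1) and (5), it is likely that for every $x$ and $j\le n_0$, the empirical law of the first $j$ transitions has squared Hellinger distance at most $CSL/j$ from $P_x$. One visit reveals the reward, and $e_x\le2$ always. Hence, with $m_i=N_i+b$, every $\hat P_i$ is $m_i$-close to $P$, and $\hat P$ is $m$-close to $P$.

Monotonicity of $W$, Lemma 4.2 and the choice of $\rho_i$ give, for all $\pi$ and $i$,

$$W_P^\pi(m)\le W_P^\pi(m_i)\lesssim W_{\hat P_i}^\pi(m_i)\le W_{\hat P_i}^{\rho_i}(m_i)\lesssim W_P^{\rho_i}(m_i).$$

The last quantity is the conditional mean of a $[0,1]$-valued variable bounded by $\sum_jb/m_i(x_j)$ along trajectory $i$. Sum over $i$ and apply (F1) with $\lambda=1/2$. It is likely that

$$n_0\max_\pi W_P^\pi(m)\lesssim L+D\sum_{j=0}^{n_0-1}\frac b{b+j}\lesssim Db\ell\le n_0\xi ,$$

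where we used $\log(1+n_0/b)\lesssim\ell$. ∎

### A.4 Proof of Lemma 4.5

We need five auxiliary lemmas, which are also used later. Let $p_P(x,s')=d_P(x)P_x(s')$.

**Lemma A.1.** Suppose $\Delta(P,Q)\lesssim\xi$. For every policy, $(\sqrt{d_P(x)}-\sqrt{d_Q(x)})^2\lesssim\xi$ at each node, and

$$\sum_x(\sqrt{d_P}-\sqrt{d_Q})^2+\sum_{x,s'}(\sqrt{p_P}-\sqrt{p_Q})^2\lesssim H\xi,$$

$$\sum_{x,s'}p_P\big[(V_P-V_Q)^2+(B_P-B_Q)^2\big]\lesssim H^3\xi.$$

*Proof.* The first two claims follow from data processing at each step.

For the third, fix $h$ and let $y$ denote either $x_h$ or $(x_h,s_{h+1})$. Let $f_P(y)$ be its probability. Let $v_P(y)$ be the unit vector of square roots of the law of the total reward after step $h$, when the process is started from $y$. Data processing gives $\sum_y\|\sqrt{f_P}v_P-\sqrt{f_Q}v_Q\|^2\lesssim\xi$. Also,

$$\sqrt{f_P}\,\|v_P-v_Q\|\le\|\sqrt{f_P}v_P-\sqrt{f_Q}v_Q\|+|\sqrt{f_P}-\sqrt{f_Q}|\le2\|\sqrt{f_P}v_P-\sqrt{f_Q}v_Q\|.$$

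The two conditional means of this reward differ by at most $H\|v_P-v_Q\|$. Their squared difference therefore has $f_P$-average at most $CH^2\xi$. For the two choices of $y$, these means are $\langle P_x,V_P\rangle$ and $V_P(x,s')$ in model $P$, and $B_P$ is their difference. The same holds in $Q$. Sum over $h$. ∎

Call $u$ *ample* for $P$ if, for every $\pi$,

$$d_P^\pi\lesssim\kappa u\qquad\text{and}\qquad\sum_x\frac{d_P^\pi(x)\sigma_P^\pi(x)^2}{u(x)}\lesssim H^2\kappa .$$

Increasing a vector preserves both ampleness and covering.

**Lemma A.2.**

1. A vector that covers $P$ is ample for $P$.
2. There is an ample flow $w_P$ of $P$ such that $|w_P|\le n_0$ and $w_P+b$ covers $P$.
3. $T(P)\lesssim DSH^3L/\epsilon^2$. In particular, $\log(2+T(P))\lesssim L$.

*Proof.* Let $m$ cover $P$. A flag is raised at $x$ with probability $d(x)b/m(x)\le W_P(m)\lesssim\xi$, which is the first condition.

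The variables $B(x_i,s_{i+1})$ are among the orthogonal martingale increments of the total reward. Hence

$$\mathbb E\Big[\sum_{i\ge j}\sigma(x_i)^2\,\Big|\,x_0,\dots,x_j\Big]\le H^2/4.\tag{8}$$

Now $\sum_xd(x)\sigma(x)^2b/m(x)$ is the expected sum of $\sigma^2$ over flagged nodes. This is at most the expected sum over all nodes from the first flag onward. By (8), that is at most $H^2W_P(m)\lesssim H^2\xi$, which proves part 1.

For part 2, let $\mu$ maximize $\sum_x\log\mu(x)$ over unit flows, the sum being over reachable nodes. First-order optimality gives $\sum_xd^\pi(x)/\mu(x)\le D$ for all $\pi$. Thus $w_P=D\mu/\kappa$ has size at most $n_0$ and satisfies $\sum_xd^\pi(x)/w_P(x)\le\kappa$. Ampleness follows, and (7) gives covering.

For part 3, $\operatorname{Var}G^\pi_P(n\mu)\le DH^2/n$. Apply (F5). ∎

**Lemma A.3.** The following hold for every $t>0$.

(a) If $\Delta(P,Q)\lesssim\xi$, $u\ge b$, and $u$ is ample for $P$ or for $Q$, then $F_Q(u,t+C\eta\epsilon)\le F_P(u,t)+\eta\delta$.

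(b) If $u'$ is ample for $P$ and $u'\ge u$ on the heavy nodes of $P$, then $F_P(u',t+C\eta\epsilon)\le F_P(u,t)+\eta\delta$.

*Proof.* (a) Lemma A.1 gives $d_Q\le2d_P+C\xi$ and the same with $P,Q$ exchanged. Since $\xi=\kappa b\le\kappa u$, both $d_P$ and $d_Q$ are at most $C\kappa u$. The numerators in (2) for $P$ and $Q$ differ by

$$(\sqrt{d_P}-\sqrt{d_Q})\sqrt{p_P}\,B_P+\sqrt{d_Q}\sqrt{p_P}\,(B_P-B_Q)+\sqrt{d_Q}\,(\sqrt{p_P}-\sqrt{p_Q})\,B_Q .$$

Square each term, divide by $u(x)$, and sum over $x,s'$. By Lemma A.1 and $|B|\le H$, each of the three sums is at most $C\kappa H^3\xi$. Using the same $g$ in both models,

$$\operatorname{Var}\big(G_P^\pi(u)-G_Q^\pi(u)\big)\lesssim\kappa H^3\xi=\frac{\eta^4\epsilon^2}{SHL}.\tag{9}$$

Now apply (F5).

(b) Split $G_P^\pi(u')$ into its heavy and light terms. On light nodes $d_P^\pi\le\theta$, so ampleness bounds the variance of the light part by

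$$C\theta H^2\kappa=\frac{C\eta^2\epsilon^2}{SHL}.\tag{10}$$

By (F5), the light part is uniformly at most $C\eta\epsilon$ with probability at least $1-\eta\delta$. We may assume that the target variances under $u$ are finite. Adding an independent Gaussian vector to the heavy part then produces the law of $(G_P^{\pi^k}(u))_k$. By (F2), the maximum of the heavy part over the targets exceeds $t$ in absolute value with probability at most $F_P(u,t)$. ∎

**Lemma A.4.** Suppose $\Delta(P,Q)\lesssim\xi$, and let $w=|w|d_P^\pi$. Then

$$w\le(1+\eta)|w|d_Q^\pi+z\quad\text{for some }z\ge0\text{ with }\sum_xz(x)\lesssim\eta\theta|w|.\tag{11}$$

Moreover, for any scalar $0\le t\lesssim b/\eta$, there is a flow $w'$ of $Q$ with $w'\ge w+t$ on the heavy nodes of $Q$ and $|w'|\le(1+C\eta)|w|+CR$.

*Proof.* Young's inequality gives $d_P\le(1+\eta)d_Q+(2/\eta)(\sqrt{d_P}-\sqrt{d_Q})^2$. Lemma A.1 and $H\xi=\eta^2\theta$ now give (11).

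To build $w'$, start with $(1+\eta)|w|d_Q^\pi$. For each heavy $x$, add a flow of size $(z(x)+t)/\theta$ whose policy visits $x$ with probability at least $\theta$. The total added size is at most $C\eta|w|+CDb/(\eta\theta)$, and $Db/(\eta\theta)\le\eta n_0$. ∎

**Lemma A.5.** If $F_P(u,t)\le p\le1/2$ and $\lambda\ge0$, then $F_P(u,(1+\lambda)t)\le pe^{-\lambda/2}$. Consequently, if a flow $w$ of $P$ satisfies $F_P(w,(1+C\eta)\epsilon)\le(1+C\eta)\delta$, then $T(P)\le(1+C'\eta)|w|$.

*Proof.* Let $\varsigma$ be the largest standard deviation of the $G_P^{\pi^k}(u)$. We may assume $\varsigma>0$. The function $\max_k|G_P^{\pi^k}(u)|$ is $\varsigma$-Lipschitz in $g$. Since $p\le1/2$, we have $t\ge\Phi^{-1}(3/4)\varsigma\ge0.67\varsigma$. The normal hazard rate is at least $\sqrt{2/\pi}\ge0.79$ on $[0,\infty)$. Hence (F3) gives

$$F_P(u,(1+\lambda)t)\le1-\Phi\big(\Phi^{-1}(1-p)+0.67\lambda\big)\le pe^{-\lambda/2}.$$

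For the consequence, take $\lambda=2C\eta$ and multiply $w$ by $(1+\lambda)^2(1+C\eta)^2$. ∎

*Proof of Lemma 4.5.* Let $w$ be a flow of $P$ with $F_P(w,\epsilon)\le\delta$, and put $u=w+w_Q+b$. By (F2) and Lemma A.3(a),

$$F_Q(u,(1+C\eta)\epsilon)\le(1+\eta)\delta.$$

Take $w'$ from Lemma A.4 with $t=b$. The flow $w'+w_Q$ is ample for $Q$ and dominates $u$ on the heavy nodes of $Q$. Lemma A.3(b) gives $F_Q(w'+w_Q,(1+C\eta)\epsilon)\le(1+2\eta)\delta$. By Lemma A.5, $T(Q)\le(1+C\eta)|w|+CR$. Take the infimum over $w$. ∎

### A.5 Proof of Lemma 4.6

*Coupling.* Fix $(x,s')$ and put $M=u(x)P_x(s')$. If $M=0$, then $Y=0$ and we take $g$ independent of everything else.

Otherwise, write $Y$ as a sum of $\lfloor M\rfloor$ i.i.d. $\mathrm{Poisson}(1)$ or $\mathrm{Exp}(1)$ variables, plus an independent remainder stochastically dominated by one such variable. Apply (F4) to the sum. Define $g$ by $\sqrt Mg=\sum_{i\le\lfloor M\rfloor}g_i+\sqrt{M-\lfloor M\rfloor}\,g'$, where $g'$ is a fresh standard normal.

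Do this independently for all $(x,s')$. Since $\log\max u\lesssim L$, it is likely that, for all $(x,s')$,

$$|Y-M-\sqrt Mg|\lesssim L,\qquad|g|\lesssim\sqrt L.\tag{12}$$

We work on this event.

*Part 1.* Put $y=\sqrt{Y(x,\cdot)/u(x)}$. By (12) and (5), $\|y-\sqrt{P_x}\|^2\lesssim b/u(x)$. Normalizing $y$ at most doubles its distance to the unit vector $\sqrt{P_x}$. If $y=0$, that distance is $1$ and $\mathsf h(Q_x,P_x)\le2$. In both cases $e_x(P,Q)\lesssim b/u(x)$.

*Part 2.* Let $t_x=\|y\|^2$, so that $t_xQ_x=Y(x,\cdot)/u(x)$. Since $u\ge b$, the preceding bounds give

$$|t_x-1|\lesssim\sqrt{b/u(x)},\qquad|\langle Q_x,B_P\rangle|=|\langle Q_x-P_x,V_P\rangle|\lesssim H\sqrt{b/u(x)}.$$

Write $\langle Q_x,B_P\rangle=t_x\langle Q_x,B_P\rangle+(1-t_x)\langle Q_x,B_P\rangle$. Using $\langle P_x,B_P\rangle=0$ and (12) in the first term,

$$\Big|\langle Q_x-P_x,V_P\rangle-\sum_{s'}\frac{\sqrt{P_x(s')}\,B_P(x,s')\,g(x,s')}{\sqrt{u(x)}}\Big|\lesssim\frac{Hb}{u(x)}.\tag{13}$$

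In (7), applied with $u$, we have $\Sigma\le(H+1)\min\{1,\Sigma\}$. Covering therefore implies

$$\sum_xd_P(x)\,b/u(x)\lesssim H\xi.\tag{14}$$

Telescoping the Bellman equations gives $J_Q-J_P=\sum_xd_P(x)\langle Q_x-P_x,V_Q\rangle$. If $V_Q$ is replaced by $V_P$, then (13) and (14) show that this sum is within $CH^2\xi$ of $G_P(u)$.

To bound the effect of the replacement, use $|Q_x-P_x|\le2\sqrt{P_x}\,|\sqrt{Q_x}-\sqrt{P_x}|+(\sqrt{Q_x}-\sqrt{P_x})^2$. By Cauchy–Schwarz, the effect is at most

$$2\Big(\sum_xd_Pe_x\Big)^{1/2}\Big(\sum_{x,s'}p_P(V_Q-V_P)^2\Big)^{1/2}+H\sum_xd_Pe_x\lesssim H^2\xi .$$

Here we used (14) and Lemma A.1, which applies because $\Delta(P,Q)\lesssim\xi$ by part 1 and Lemma 4.2. All these bounds hold for every policy on the event (12), and $H^2\xi=\eta^2\epsilon$. ∎

### A.6 Proof of Lemma 4.7

By Proposition 4.3 and Lemma 4.2, it is likely that $\Delta(P,\hat P)\lesssim\xi$. Put $M=\sum_id_P^{\rho_i}$, and let $N'$ count the visits in Step 4. By (F1) with $\lambda=\eta$, it is likely that

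$$N\le(1+\eta)M+CL/\eta,\qquad q\le(1+\eta)u+CL/\eta,$$

$$N'\ge(1-\eta)\big(2M+n_1d_P^{\hat\rho}\big)-CL/\eta.$$

For $\eta\le1/7$, we have $2(1-\eta)/(1+\eta)\ge3/2$ and $(1-\eta)(1+4\eta)\ge(1+\eta)^2$. Thus

$$N'\ge\tfrac32m+(1+\eta)^2|\hat w|\,d_P^{\hat\rho}-Cb/\eta .$$

Apply (11) to the flow $\hat w$ and the pair $(\hat P,P)$. With the resulting $z$,

$$q(x)-N'(x)\le2z(x)\mathbf 1\{x\text{ is heavy in }\hat P\}+Cb/\eta-m(x)/4.$$

A light node with an unmet quota therefore has $m(x)\lesssim b/\eta$.

For a heavy node, the policy of Step 5 visits it under $P$ with probability at least $(\sqrt\theta-C\sqrt\xi)^2\ge\theta/4$. By (F1), it is likely that each shortfall $y$ is filled within $C(y+L)/\theta$ trajectories. The total is at most

$$\frac C\theta\Big(\sum_xz(x)+\frac{Db}\eta\Big)\le C\eta(n_1+n_0),$$

which is below the cap in Step 5 for small $\eta$. Step 4 uses $2n_0+n_1$ trajectories. ∎

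### A.7 Proof of Theorem 4.8

First run GEODE with inputs $(\epsilon,\delta,\eta)$, where $\eta$ is small. Condition on an outcome of Step 1 satisfying Proposition 4.3. By Lemma 4.2, $\Delta(P,\hat P)\lesssim\xi$, and $u\ge m$ covers both models. By Lemma A.2, $u$ is ample for both and $\log\max u\lesssim L$.

Since $u\ge\hat w$ on the heavy nodes of $\hat P$, Lemma A.3(b) followed by Lemma A.3(a) gives

$$F_P(u,(1+C\eta)\epsilon)\le F_{\hat P}(\hat w,\epsilon)+2\eta\delta\le(1+2\eta)\delta.\tag{15}$$

For Steps 4–5, draw in advance an infinite i.i.d. sequence of transitions at each node, independently of the quotas. Each visit reads the next entry. Let $Q$ have the true rewards and use the first $q(x)$ entries at $x$, whether or not they are read. Its transition counts are independent Poisson variables with means $u(x)P_x(s')$. By Lemma 4.6 and (15), with probability at least $1-(1+C\eta)\delta$, the model $Q$ is $m$-close to $P$ and

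$$\max_k|J_Q^{\pi^k}-J_P^{\pi^k}|\le(1+C\eta)\epsilon .$$

Now remove the conditioning and intersect with the event of Lemma 4.7. The models $\tilde Q$ and $Q$ differ only at nodes with an unmet quota or an unobserved reward. All such nodes have $m(x)\lesssim b/\eta$, so a visit to one raises a flag with probability at least $c\eta$. Under $Q$, any policy therefore visits such a node with probability at most $CW_Q^\pi(m)/\eta\lesssim\xi/\eta$. Coupling the two models until that visit gives

$$|J_{\tilde Q}^\pi-J_Q^\pi|\lesssim H\xi/\eta\le\eta\epsilon.$$

By Lemmas 4.5 and 4.7, the total number of trajectories is at most $(1+C\eta)T(P)+CR$. Hence, for a universal $C_1$, this sample bound and accuracy $(1+C_1\eta)\epsilon$ hold together with probability at least $1-(1+C_1\eta)\delta$.

Finally, substitute the inputs stated in the theorem. Lemma A.5 gives $\Gamma_{\delta/(1+C_1\eta')}\le(1+C\eta')\Gamma_\delta$, and $R$ changes by a constant factor. A small enough $c_1$ yields (4). ∎

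### A.8 Proof of Theorem 4.9

**Upper bound.** Apply Lemma 4.5 with slack $\sqrt{c_0}\,\eta$. For small enough $c_0$, it gives $T(Q)\le(1+\eta/3)T(P)+CR$ for all $Q\in\mathcal N(P)$. Fix such a $c_0$, and apply Theorem 4.8 with slack $\eta/3$.

**Lower bound.** Keep $\mathcal N(P)$ fixed. In all other parameters, replace $\eta$ by $c\eta$ for a small universal $c$. This changes $R$ by a constant factor, and it makes the bound $\Delta\le C\xi$ below imply the radius condition of $\mathcal N(P)$. It suffices to show, for the new $\eta$, that

$$T(P)\le(1+C\eta)n+CR,\qquad n=n^*(P).$$

We may assume $n\le T(P)$. By truncating and padding, we may also assume that the algorithm always collects exactly $n$ trajectories. Put $m=w_P+b$, which covers $P$. By Lemma A.2, $\log(n+\max m)\lesssim L$.

*The prior.* Draw the true model $Q$ with the rewards of $P$ and independent transitions $Q_x\sim\mathrm{Dirichlet}(m(x)P_x)$ on the support of $P_x$. A Dirichlet vector is a normalized vector of independent Gamma variables. By Lemmas 4.6 and 4.2, it is likely that $Q$ is $m$-close to $P$ and $\Delta(P,Q)\le C\xi$, so that $Q\in\mathcal N(P)$. The algorithm's error probability under this prior is therefore at most $(1+C\eta)\delta$.

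*The posterior.* Include the algorithm's internal randomness in the data. Let $N(x,s')$ and $N(x)$ be the transition and visit counts. However the algorithm adapts, the likelihood as a function of $Q$ is proportional to $\prod_{x,s'}Q_x(s')^{N(x,s')}$. The posterior is thus a product of $\mathrm{Dirichlet}(u(x)\bar P_x)$ laws, where

$$u=m+N,\qquad\bar P_x(s')=\frac{m(x)P_x(s')+N(x,s')}{u(x)} .$$

Give $\bar P$ the rewards of $P$. Part 1 of Lemma 4.6, applied conditionally on the data, shows that $Q$ is likely to be $u$-close to $\bar P$. By the triangle inequality for $\mathsf h$, the following is likely:

> (E1) $\bar P$ is $m$-close to $P$.

*The counts.* Given $Q$ and the earlier trajectories, the visitation probabilities of trajectory $i$ form a unit flow $\mu_i$ of $Q$. By (F1), it is likely that $N\le(1+\eta)\sum_i\mu_i+CL/\eta$. Transfer this flow from $Q$ to $P$ by Lemma A.4, with $t=b+CL/\eta$, and add $w_P$. The following is then likely:

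> (E2) Some flow $w\ge w_P$ of $P$ satisfies $w\ge u$ on the heavy nodes of $P$ and $|w|\le(1+C\eta)n+CR$.

*Conclusion.* Both (E1) and (E2) depend only on the data. By averaging, there is a realization of the data that satisfies both and whose posterior error probability is at most

$$\frac{(1+C\eta)\delta}{1-C\eta\delta}\le(1+C'\eta)\delta .$$

Fix this realization. Then $v=(\hat J^k-J_{\bar P}^{\pi^k})_k$ is a fixed vector. By (E1) and Lemma 4.2, $u$ covers $\bar P$ and $\Delta(P,\bar P)\lesssim\xi$. Part 2 of Lemma 4.6, applied to the posterior, gives

$$\Pr\Big(\max_k\big|G_{\bar P}^{\pi^k}(u)-v_k\big|>(1+C\eta)\epsilon\Big)\le(1+C\eta)\delta .$$

By (F2), the same holds with $v=0$. Lemma A.3(a) replaces $\bar P$ by $P$, and Lemma A.3(b) replaces $u$ by the flow $w$ of (E2). Hence $F_P(w,(1+C\eta)\epsilon)\le(1+C\eta)\delta$. Lemma A.5 and the size bound in (E2) give $T(P)\le(1+C\eta)n+CR$. ∎

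### A.9 Proof of Corollary 4.10

If a centered Gaussian vector in $\mathbb R^K$ has largest coordinate variance $v$, the $(1-\delta)$-quantile of its maximum norm lies between $z_\delta\sqrt v$ and $\sqrt{2v\log(2K/\delta)}$. This gives the bounds on $\Gamma_\delta$.

Evaluate (3) at the unit flow $\sum_j\alpha_jd_P^{\pi^j}$. Each step $1\le h<H$ contributes at most $H^2\chi_h(\alpha)/4$, and step $H$ contributes $0$. The root contributes at most $H^2/4\le H^2\chi_H(\alpha)/4$, since $\chi_H\ge1$ by Cauchy–Schwarz. Hence $\mathcal V\le H^2\mathcal C_{\rm joint}/4$.

If a flow $w$ dominates every $d_P^{\pi^k}$, then (3) and (8) give $\mathcal V\le H^2|w|/4$. One such flow is $\sum_kd_P^{\pi^k}$, of size $K$. Another, of size $D$, is the sum over $x$ of a unit flow maximizing the probability of visiting $x$.

Finally, the average of the $H$ step-wise minimizers $\alpha$ dominates $1/H$ times each of them. So $\mathcal C_{\rm joint}\le H\mathcal C_{\rm step}$. ∎

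## B Proofs of propositions in Section 5

### B.1 Proof of Proposition 5.1

Let $H=2j$. There is an initial state $o$ and there are two absorbing states, $+$ and $-$. The reward is $1$ at $+$ and $0$ elsewhere. At $o$, action $0$ stays at $o$, and each *exit* action $1,\dots,j^2$ leads to $+$ or $-$ with equal probability.

The target policies play action $0$ except when they exit.

- *Main policy* $k\in[j^2]$ exits with action $k$ at a uniformly random step in $[j]$. It is Markov: at $o$ in step $h\le j$, it exits with probability $1/(j-h+1)$.
- *Helper policy* $h\in[j]$ exits at step $h$ with a uniformly random exit action.

**The complexity is large.** For $h\le j$, main policy $k$ visits $(h,o,k)$ with probability $1/j$, and there $\sigma^2=(H-h)^2/4\ge j^2/4$. A trajectory exits at most once, so a unit flow $w$ has total mass at most $1$ on these $j^3$ nodes. By Cauchy–Schwarz, the average of (3) over the main policies is at least

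$$\frac1{j^2}\sum_{h\le j,\ k\le j^2}\frac1{4\,w(h,o,k)}\ge\frac{j^6}{4j^2}=\frac{H^4}{64}.$$

Since $z_\delta\ge1$ for $\delta\le1/4$, Corollary 4.10 gives $\Gamma_\delta(P)\ge H^4/64$.

**The coverage term is small.** A model in $\mathcal N(P)$ differs from $P$ only in its exit probabilities. Each exit node can be reached with probability $1$, and $\Delta\le1/36$, so these probabilities lie in $[1/3,2/3]$.

At step $h\le j$, mix helpers $1$, $h$ and $j$ with weight $1/3$ each. For any target policy, the contributions to $\chi_h$ are as follows.

- Each exit node has mixture mass at least $1/(3j^2)$, so exit nodes contribute at most $3$.
- The node $(h,o,0)$ is used only if $h<j$. It then has mass at least $1/3$ and contributes at most $3$.
- The nodes $(h,\pm,0)$ are used only if $h>1$. Each then has mass at least $1/9$, and together they contribute at most $9$.

At steps $h>j$, helper $1$ alone gives $\chi_h\le3$. Hence $\mathcal C_{\rm step}\le15H$ and $\mathcal C_{\rm joint}\le15H^2$ throughout $\mathcal N(P)$.

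Take $\eta=1/2$, $\delta=1/4$ and $\epsilon=H^{-r}$. For a sufficiently large constant $r$, both $R$ and any fixed term $\tilde O(\mathrm{poly}(S,A,H,K)/\epsilon)$ are $o(H^4/\epsilon^2)$ as $H\to\infty$. Theorem 4.9 then gives $n^*(P)\ge cH^4/\epsilon^2$. Either of the excluded guarantees would give $n^*(P)=o(H^4/\epsilon^2)$. ∎

### B.2 Proof of Proposition 5.2

Put $\Lambda=2\log(2K/\delta)$, so that $\Lambda\lesssim SHL$, and put $T'(P)=\Lambda\mathcal V(P)/\epsilon^2$. The new constraint is convex in $w$ by (3). It implies $F_{\hat P}(\hat w,\epsilon)\le\delta$ by a union bound. Also $|\hat w|\le T'(\hat P)+1$, and $\log(2+T'(\hat P))\lesssim L$ by Corollary 4.10. The proof of Theorem 4.8 therefore applies once Lemma 4.5 is shown for $T'$.

Let $w$ be a flow of $P$ under which all target standard deviations are at most $\epsilon/\sqrt\Lambda$. Construct $u$ and $w'+w_Q$ as in the proof of Lemma 4.5. Passing from $w$ to $u$ does not increase any variance. By (9) and (10), passing from $P$ to $Q$, and then from $u$ to $w'+w_Q$, increases each standard deviation by at most

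$$C\eta\epsilon/\sqrt{SHL}\lesssim\eta\epsilon/\sqrt\Lambda.$$

Multiplying $w'+w_Q$ by $(1+C\eta)^2$ restores the constraint. Hence $T'(Q)\le(1+C\eta)T'(P)+CR$. The final rescaling of $\delta$ multiplies $\Lambda$ by at most $1+C\eta'$. ∎
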